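# Identifying Probabilities of Causation by Nested Events

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probabilities of causation* (PoC) measure how often a treatment is necessary or sufficient for an outcome. Kawakami, Kuroki, and Tian (2024) gave identification formulas for PoC with continuous and vector variables. In this paper, we derive their main theorem from the identity $a=\max\{a-b,0\}+\min\{a,b\}$. One calculation gives all three PoC, and it needs no assumption on densities or supports. Under monotonicity of the structural function, it also identifies the variants with multi-hypothetical terms and evidence. Finally, we show by example that the equivalence of assumptions used in the original proof is false. Our proof does not depend on it.

## 1 Introduction

*Probabilities of causation* (PoC) attach numbers to the claim that a treatment caused an outcome. Pearl (1999) defined the probabilities of necessity and sufficiency (PNS), of necessity (PN), and of sufficiency (PS) for binary variables, and identified them under exogeneity and monotonicity. Tian and Pearl (2000) weakened the exogeneity condition and obtained sharp bounds by linear programming. Kawakami, Kuroki, and Tian (2024), hereafter KKT, treated continuous and vector treatments and outcomes with covariates. Their main result, KKT Theorem 4.2, expresses the three PoC through two conditional distribution functions. Its scalar case is KKT Theorem 3.2.

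In this paper, we give a short proof of that theorem. Let $a$ be the probability that changing the treatment moves the outcome up across a threshold, and let $b$ be the probability that it moves the outcome down across it. Exogeneity determines $a-b$, and monotonicity says that $\min\{a,b\}=0$. Hence $a=\max\{a-b,0\}$. This reasoning is equally valid in the population and within either treatment group, and the three cases are PNS, PN, and PS.

The starting point is known. Mueller and Pearl (2022) state that the probability of benefit minus the probability of harm is the average effect, and Kawakami and Tian (2026a, Lemma 3) state this for thresholds. The LaTeX source of KKT contains a commented-out derivation of the PNS formula from this relation, so we claim no novelty for that formula alone. Our simplification is to run the same calculation inside the treatment groups. This removes the separate step that transfers PNS to PN and PS through the joint independence of two potential outcomes from the treatment.

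We also apply the calculation to the variants in KKT Theorems 5.1–5.3. Here we use the fact that threshold events of comonotonic variables form a chain (Denneberg, 1994). Kawakami and Tian (2026b) use comonotonicity to identify the joint law of two scalar potential outcomes.

Finally, we give a dose-response model showing that the variants, unlike the main theorem, need the stronger of KKT's two forms of monotonicity. All proofs are in Appendix A, and none relies on the works cited.

## 2 Background and Notation

Capital letters denote variables, which may be vectors, and small letters denote their values. The domain of $Y$ is $\Omega_Y$. We write $\mathbb I(\cdot)$ for an indicator and $[z]^+=\max\{z,0\}$.

**Structural causal model (SCM).** We work with KKT's model $\mathcal M_T$:
$$Y:=f_Y(X,C,U),\qquad X:=f_X(C,\epsilon_X),\qquad C:=f_C(\epsilon_C).$$
Here $X$ is the treatment, $Y$ the outcome, and $C$ the covariates, while $U,\epsilon_X,\epsilon_C$ are latent. The potential outcome is $Y_x=f_Y(x,C,U)$, so $Y=Y_x$ whenever $X=x$.

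**Total orders.** Each of $\Omega_Y$ and $\Omega_U$ carries a total order $\preceq$, for instance the lexicographical order. We call $\{Y_x\prec y\}$ and $\{Y_x\preceq y\}$ *threshold events* and take them to be measurable.

**Stratum laws.** For a fixed $c$, the *stratum laws* are the probability measures
$$\mathbb P_c=\mathbb P(\,\cdot\mid C=c),\qquad \mathbb P_{x,c}=\mathbb P(\,\cdot\mid X=x,C=c)\quad(x\in\Omega_X),$$
each concentrated on its conditioning event. The observable conditional distribution functions are
$$\rho(y;x,c)=\mathbb P_{x,c}(Y\prec y),\qquad \rho^o(y;x,c)=\mathbb P_{x,c}(Y\preceq y).$$

A claim about every value of a continuous treatment presupposes a choice of conditional laws (see Gill and Robins, 2001). As KKT do implicitly, we read the assumptions in every stratum:

- **(V1)** $Y_x\perp\!\!\!\perp X\mid C$ means that, for each $c$, $Y_x$ has the same distribution under all stratum laws.
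- **(V2)** An event that a monotonicity assumption declares null is null under the corresponding stratum laws.

Both are automatic in strata of positive probability. For any fixed potential outcome or event, they are automatic in almost every stratum. Corollary 1 shows that (V2) costs no generality in the main theorem.

## 3 PoC for Scalar and Vector Variables

Dimension plays no role in the argument, so we treat both cases together. The scalar case takes $C$ constant and $\preceq$ the usual order.

### 3.1 Conditional PoC Definition

**Definition 1** (Conditional PoC; KKT Definition 4.1). For $x_0,x_1\in\Omega_X$, $y\in\Omega_Y$, and $c\in\Omega_C$,
$$\begin{aligned}
\mathrm{PNS}&=\mathbb P_c(Y_{x_0}\prec y\preceq Y_{x_1}),\\
\mathrm{PN}&=\mathbb P_{x_1,c}(Y_{x_0}\prec y\mid y\preceq Y),\\
\mathrm{PS}&=\mathbb P_{x_0,c}(y\preceq Y_{x_1}\mid Y\prec y).
\end{aligned}$$

### 3.2 Identification Assumptions

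The following are KKT Assumptions 4.1–4.3.

**Assumption 1** (Conditional exogeneity). $Y_x\perp\!\!\!\perp X\mid C$ for every $x$.

**Assumption 2** (Monotonicity over $Y_x$). For each $x_0,x_1,y,c$, at least one of $\mathbb P_c(Y_{x_0}\prec y\preceq Y_{x_1})$ and $\mathbb P_c(Y_{x_1}\prec y\preceq Y_{x_0})$ is zero.

**Assumption 3** (Monotonicity over $f_Y$). Outside a $\mathbb P_U$-null set, the maps $u\mapsto f_Y(x,c,u)$ are all nondecreasing or all nonincreasing.

We discard this null set. It may depend on $x$ and $c$, since each formula involves only finitely many of their values. KKT Assumption 4.4 (strict monotonicity) is a special case of Assumption 3. KKT Assumption 4.5 asks the potential outcomes to have densities with a common support, and we do not use it.

### 3.3 Identification Theorem

We call events $A$ and $B$ *nested under* $Q$ if $Q(A\setminus B)=0$ or $Q(B\setminus A)=0$. Equivalently, the last term vanishes in the following identity.

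**Lemma 1.** For any probability measure $Q$ and events $A,B$,
$$Q(A\setminus B)=[Q(A)-Q(B)]^+ +\min\{Q(A\setminus B),\,Q(B\setminus A)\}.\tag{1}$$

The lemma yields KKT Theorem 4.2, with their Assumption 4.5 removed.

**Theorem 1** (Identification of conditional PoC). In $\mathcal M_T$, suppose that Assumption 1 and either Assumption 2 or Assumption 3 hold. For any $x_0,x_1,y,c$, write $\rho_i=\rho(y;x_i,c)$. Then
$$\mathrm{PNS}=[\rho_0-\rho_1]^+,\qquad
\mathrm{PN}=\frac{[\rho_0-\rho_1]^+}{1-\rho_1},\qquad
\mathrm{PS}=\frac{[\rho_0-\rho_1]^+}{\rho_0},\tag{2}$$
where PN requires $\rho_1<1$ and PS requires $\rho_0>0$.

To picture the result, draw $A=\{Y_{x_0}\prec y\}$ and $B=\{Y_{x_1}\prec y\}$ as two discs, one inside the other. The region $A\setminus B$ is a ring or is empty, so its mass is determined by the masses of the discs. Conditioning on the treatment changes neither those masses nor the inclusion.

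Since (1) is an identity, it also gives a converse.

**Corollary 1** (Necessity of nesting). Under Assumption 1 alone, and with the same restrictions on $\rho_0,\rho_1$, the three formulas in (2) hold if and only if $A$ and $B$ are nested under $\mathbb P_c$, $\mathbb P_{x_1,c}$, and $\mathbb P_{x_0,c}$, respectively.

Thus, given exogeneity, Assumption 2 is equivalent to the validity of the PNS formula for all arguments. Moreover, the proof of Theorem 1 uses (V2) only to obtain this nesting, which the conclusion itself forces.

**Remark on the connection with earlier proofs.** KKT first pass from Assumption 2 to Assumption 3 by their Theorem 4.1. They then describe the PNS event as an interval between two suprema in $\Omega_U$. Last, they divide PNS by $1-\rho_1$ or $\rho_0$. That step needs the joint event $A\setminus B$ to be conditionally independent of $X$, whereas Assumption 1 concerns one potential outcome at a time.

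A second route binarizes the outcome and appeals to Tian and Pearl (2000, Theorems 4 and 5). Those theorems rest on an analysis of the eight-cell joint law of $(X,Y_{x_0},Y_{x_1})$. They concern a binary treatment and a fixed direction of monotonicity, so continuous treatments and the opposite direction need further arguments.

Our proof needs no equivalence theorem, suprema, joint independence, or reduction to a binary treatment. It also makes no case distinction on the sign of the effect.

## 4 Variants of Probabilities of Causation

### 4.1 PNS with Multi-Hypothetical Terms

Fix $c$, treatments $x_0,\dots,x_P$, and thresholds $y_1,\dots,y_P$. Put
$$E=\bigcap_{p=1}^P\{Y_{x_{p-1}}\prec y_p\preceq Y_{x_p}\},\qquad
s=\min_p\rho(y_p;x_{p-1},c),\qquad t=\max_p\rho(y_p;x_p,c).$$
KKT call $\mathbb P_c(E)$ the conditional PNS with multi-hypothetical terms. The next formula is that of KKT Theorem 5.2.

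**Theorem 2** (Identification with multi-hypothetical terms). Under Assumptions 1 and 3, $\mathbb P_c(E)=[s-t]^+$.

### 4.2 PNS with Multi-Hypothetical Terms and Evidence

We now condition also on the evidence $X=x'$, $Y=y'$. Write $r(v)=\rho(v;x',c)$ and $r^o(v)=\rho^o(v;x',c)$. The next formulas are those of KKT Theorem 5.3, and $P=1$ gives those of KKT Theorem 5.1.

**Theorem 3** (Identification with evidence). Suppose that Assumptions 1 and 3 hold.

**(A).** If $r(y')<r^o(y')$, then
$$\mathbb P_{x',c}(E\mid Y=y')=\frac{\big[\min\{s,r^o(y')\}-\max\{t,r(y')\}\big]^+}{r^o(y')-r(y')}.$$

**(B).** Let the relation $\preceq$ be measurable in $\Omega_Y\times\Omega_Y$, as the usual and lexicographical orders are. Then, for $\mathbb P_{x',c}$-almost every outcome $y'$ with $r(y')=r^o(y')$,
$$\mathbb P_{x',c}(E\mid Y=y')=\mathbb I\big(t\le r(y')<s\big).$$

The idea behind (A) is that the evidence is one more difference of threshold events. KKT state (B) for every $y'$, but the word "almost" is needed.

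**Example 1.** Let $Y:=X+U$ in $\mathbb R^2$ with the lexicographical order, where $U$ is standard normal and independent of $X$. All of KKT Assumptions 4.1–4.5 hold. Take $P=1$, $x'=x_0=(0,0)$, $x_1=(1,0)$, $y_1=(0,1)$, and $y'=(0,0)$. The evidence forces $U=(0,0)$, so $E$ occurs. Yet $r(y')=s=1/2$, and the indicator in (B) is $0$.

## 5 Application to a Dose-Response Model

KKT Theorem 4.1 asserts that Assumptions 2 and 3 are equivalent under their support assumption. Accordingly, KKT state the variants under either one. The following model shows that these claims fail. It is in line with the observation of Chaoge et al. (2026) that a monotone treatment effect does not identify PN with two distinct thresholds.

**Model.** There are no covariates. Let the dose $X$ be uniform on $\{0,1,2\}$, the baseline $Z$ standard normal, and the responder status $R$ Bernoulli$(1/2)$, all independent. Set $U=(Z,R)$ and
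$$Y:=Z+RX.$$
Assumption 1 holds by independence. Assumption 2 holds because $Y_x$ is nondecreasing in $x$. Each $Y_x$ has a positive density on $\mathbb R$, and
$$\rho(y;x)=\tfrac12\{\Phi(y)+\Phi(y-x)\},$$
where $\Phi$ is the standard normal distribution function.

**Results.** First, compare the subjects in $\{R=1,\,-\frac12<Z<0\}$ with those in $\{R=0,\,0<Z<\frac12\}$. Both groups have positive probability. The first has lower outcomes at dose $0$ and higher outcomes at dose $1$. No total order on $\Omega_U$ can therefore satisfy Assumption 3, which contradicts KKT Theorems 3.1 and 4.1. Theorem 1 applies to this model, although the original proof does not.

Second, take $(x_0,x_1,x_2)=(0,1,2)$ and $(y_1,y_2)=(0,1)$. Then $E=\{R=1,\,-1\le Z<0\}$, so
$$\mathbb P(E)=\tfrac12\{\tfrac12-\Phi(-1)\}\approx0.171.$$
But $s=\rho(0;0)=\frac12$ and $t=\rho(1;2)=\frac12$, so $[s-t]^+=0$.

No other formula can repair this. Let $W$ be uniform on $(0,1)$ and independent of $X$, and define $Y$ by $\rho(Y;X)=W$. This second model has the same law of $(X,Y)$ and satisfies all the assumptions, and Theorem 2 gives $\mathbb P(E)=0$ in it.

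Third, return to the first model and take any $y'\in(-1,0)$. Then
$$\mathbb P(Y_0<0\le Y_1\mid X=0,Y=y')=\mathbb P(R=1)=\tfrac12,$$
which is not the value of an indicator. Hence Assumption 2 cannot replace Assumption 3 in Theorem 2 or Theorem 3.

## 6 Conclusion

The formulas for PNS, PN, and PS with continuous and vector variables are one identity for nested events, evaluated under three conditional laws. This proves KKT's main theorem under each of their monotonicity assumptions and without their support assumption. The variants require nesting across different thresholds, which Assumption 3 provides and Assumption 2 does not. Sharp bounds on the variants under Assumption 2 alone are a natural next question.

## Appendix A: Proofs

Throughout, $c$ is fixed and all events are restricted to $\{C=c\}$.

### A.1 Proofs in Section 3

**Proof of Lemma 1.** Put $a=Q(A\setminus B)$ and $b=Q(B\setminus A)$. Then $a-b=Q(A)-Q(B)$ and $a-\min\{a,b\}=[a-b]^+$. ∎

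**Proof of Theorem 1.** Let $A=\{Y_{x_0}\prec y\}$ and $B=\{Y_{x_1}\prec y\}$, and let $Q$ be any stratum law. By Assumption 1, $Y_x$ has the same distribution under $Q$ as under $\mathbb P_{x,c}$, where it equals $Y$. Hence $Q(A)=\rho_0$ and $Q(B)=\rho_1$.

The events $A$ and $B$ are nested under $Q$. This is what Assumption 2 says, read with (V2). Under Assumption 3, they are both lower sets or both upper sets in $u$. Two lower sets of a total order are comparable by inclusion, since a point belonging to only one of them lies above every point of the other. The same holds for upper sets.

Lemma 1 now gives $Q(A\setminus B)=[\rho_0-\rho_1]^+$ for every stratum law $Q$. Since $Y=Y_{x_i}$ under $\mathbb P_{x_i,c}$, Definition 1 reads
$$\mathrm{PNS}=\mathbb P_c(A\setminus B),\qquad
\mathrm{PN}=\frac{\mathbb P_{x_1,c}(A\setminus B)}{1-\rho_1},\qquad
\mathrm{PS}=\frac{\mathbb P_{x_0,c}(A\setminus B)}{\rho_0},\tag{3}$$
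and (2) follows. ∎

**Proof of Corollary 1.** The equalities $Q(A)=\rho_0$, $Q(B)=\rho_1$, and (3) use only Assumption 1. By (1), each formula in (2) holds exactly when the minimum in (1) is zero for the corresponding $Q$. ∎

### A.2 Proofs in Section 4

**Proof of Theorem 2.** Under Assumption 3, the threshold events are all lower sets or all upper sets in $u$. As in the proof of Theorem 1, they form a chain under inclusion. In a chain, a finite intersection equals its smallest term and a finite union equals its largest. Thus
$$A=\bigcap_p\{Y_{x_{p-1}}\prec y_p\},\qquad B=\bigcup_p\{Y_{x_p}\prec y_p\}$$
belong to the chain. By Assumption 1, $Q(A)=s$ and $Q(B)=t$ for every stratum law $Q$. Apply Lemma 1 to $E=A\setminus B$. ∎

**Proof of Theorem 3.** Keep $A$ and $B$ from the last proof, and let $Q=\mathbb P_{x',c}$, under which $Y=Y_{x'}$. The events $L_v=\{Y_{x'}\prec v\}$ and $L^o_v=\{Y_{x'}\preceq v\}$ belong to the chain and have probabilities $r(v)$ and $r^o(v)$.

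**(A).** We have
$$E\cap\{Y_{x'}=y'\}=(A\cap L^o_{y'})\setminus(B\cup L_{y'}).$$
The two sets in parentheses belong to the chain, with probabilities $\min\{s,r^o(y')\}$ and $\max\{t,r(y')\}$. Apply Lemma 1 and divide by $Q(Y=y')=r^o(y')-r(y')$.

**(B).** Let $D$ be $A$ or $B$, and put $d=Q(D)$. Consider a sample point $\omega$ whose outcome $v=Y_{x'}(\omega)$ satisfies $r(v)=r^o(v)$. Note that $\omega\in L^o_v\setminus L_v$.

- If $\omega\in D$, then $D\not\subseteq L_v$. Hence $L_v\subseteq D$ and $r(v)\le d$.
- If $\omega\notin D$, then $L^o_v\not\subseteq D$. Hence $D\subseteq L^o_v$ and $d\le r(v)$.

Therefore $\mathbb I(\omega\in D)=\mathbb I(r(v)<d)$, unless $v$ lies in $S=\{v:r(v)=r^o(v)=d\}$.

We show that $\mu(S)=0$, where $\mu$ is the law of $Y$ under $Q$. The set $S$ is measurable because the order is. For $v\preceq w$ in $S$,
$$\mu\{z:v\preceq z\preceq w\}=r^o(w)-r(v)=0.$$
By Fubini's theorem, $\{(v,z,w)\in S^3:v\preceq z\preceq w\}$ is $\mu^{\otimes3}$-null. Its six coordinate permutations cover $S^3$, so $\mu(S)^3=0$.

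Taking $D=A$ and $D=B$, we obtain $\mathbb I(E)=\mathbb I(t\le r(Y)<s)$ $Q$-almost surely on $\{r(Y)=r^o(Y)\}$. Conditioning on $Y$ proves (B). ∎
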